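\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\fsu}{\mathfrak{su}}
\newcommand{\C}{\mathbb C}
\newcommand{\cW}{\mathcal W}

\title{\textbf{Universal decoupling and time reversal via pulses:\\ the worst case over connected pulse groups}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ideal pulses can decouple an $n$-level system from every bath exactly when the pulse group, a closed connected subgroup of $SU(n)$, is irreducible. We study how efficient this can be made at first order in the unknown Hamiltonian. When all of $SU(n)$ is available, $n^2$ pulses suffice. We construct irreducible systems with two controls for which every universal decoupling sequence needs $n^{4-o(1)}$ pulses, while $n^4$ always suffice. For reversing an unknown Hamiltonian we also find the correction to the exponent: the largest time overhead among irreducible pulse groups in dimension at most $n$ is $n^4\exp(-\Theta((\log n)^{2/3}))$. The lower bound on the overhead persists at any fixed relative error below one. The examples are representations of symplectic groups. The matching upper bound follows from estimates for tensor squares and for moments of characters.
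\end{abstract}

\section{Introduction}

Consider an $n$-level system, $n\ge2$, governed by
$$
i\dot U=\Big(H_0+\sum_j u_jH_j\Big)U
$$
with unbounded real controls $u_j$. Beschastnyi, Patel and Tinoco~\cite{BPT} associate with it the \emph{pulse group} $G$, the closure of the subgroup of $SU(n)$ generated by the exponentials $e^{-itH_j}$, $j\ge1$. This group is compact and connected. As they do, we identify $\fsu(n)$ with the traceless Hermitian matrices, with scalar product $\Tr(HH')$.

They show that every point of the orbitope $\conv(\Ad_GH_0)$ can be engineered, and that the group average lies in its relative interior. From this they recover the criterion for dynamical decoupling: one strategy removes all system--bath interactions if and only if $\Ad_G$ fixes no nonzero element of $\fsu(n)$. By Schur's lemma, this says that $G$ is \emph{irreducible} on $\C^n$. Both statements are qualitative, which raises the following question.
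\begin{center}
\textit{How expensive can decoupling and time reversal be for an irreducible pulse group?}
\end{center}

For $G=SU(n)$, Wocjan, R\"otteler, Janzing and Beth~\cite{WRJB} proved that a shortest universal decoupling sequence has $n^2$ pulses, and that an unknown Hamiltonian can be reversed with time overhead $n^2-1$. Smaller groups can be worse. For a spin $j$ controlled by rotations, averaging over a finite subgroup fails once $j\ge3$~\cite{RSM}. Decoupling sequences for a spin are positive quadrature rules of degree $2j$ on $SO(3)$, whose minimal size has order $n^3$ (see~\cite{GP} for such rules). We know of no earlier example that exceeds this cubic order. We will see that the true worst-case exponent is four.

To state the results, write a pulse sequence in the toggling frame as a list of elements $g_1,\dots,g_L\in G$ with durations $t_1,\dots,t_L>0$. To first order it turns a Hamiltonian $H$ into $\Phi(H)$, where
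\begin{equation}\label{eq:Phi}
\Phi=\sum_{i=1}^Lt_i\Ad_{g_i}:\fsu(n)\to\fsu(n).
\end{equation}
We write $\|\Phi\|$ for its operator norm.

\begin{definition}
Let $G$ be an irreducible pulse group. The \emph{decoupling length} $L(G)$ is the least $L\ge1$ for which $\Phi=0$ is possible. The \emph{reversal overhead} $\tau(G)$ is the least total time $\sum t_i$ for which $\Phi=-\Id$ is possible.
\end{definition}

Let $Sp(r)\subset SU(2r)$ be the compact symplectic group of rank $r$, with fundamental weights $\omega_i=e_1+\dots+e_i$ and $\rho=\sum\omega_i$.

\begin{theorem}\label{thm:example}
Let $r\ge1$, let $q\ge2$ be even, and put $Q=\frac12q^{2r^2+r}$. Let $G\subset SU(n)$ be the image of $Sp(r)$ in the irreducible representation of highest weight $2rq\,\omega_r+2\rho$. Then $G$ is the pulse group of two control Hamiltonians, and
$$
n\le(82q)^{r(r+1)/2},\qquad L(G)\ge\tau(G)+1\ge Q .
$$
For fixed $r$ and $q\to\infty$, both $L(G)$ and $\tau(G)$ have exact order $n^{4-2/(r+1)}$. Moreover, every sequence~\eqref{eq:Phi} in $G$ satisfies the following.
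\begin{enumerate}
\item If $\sum t_i=1$, then $\|\Phi\|^2\ge1/L-1/Q$.
\item If $\|\Phi+\Id\|\le\varepsilon<1$, then $\sum t_i\ge(1-\varepsilon)(Q-1)$.
\end{enumerate}
\end{theorem}

Rank one is the spin. Rank two, a pulse group of dimension ten, already gives the exponent $10/3$. The rate at which these exponents approach four is optimal up to a constant.

\begin{theorem}\label{thm:rank}
Every irreducible pulse group $G\subset SU(n)$ satisfies $\tau(G)+1\le L(G)<n^4$. If $G$ has rank $r$, then also $L(G)\le C_r\,n^{4-1/(16r)}$, where $C_r$ depends only on $r$.
\end{theorem}

Our main result lets the rank vary freely.

\begin{theorem}\label{thm:main}
Let $\tau_{\max}(n)$ be the largest value of $\tau(G)$ over irreducible pulse groups of systems with at most $n$ levels. There are absolute constants $c,C>0$ such that, for all $n\ge2$,
$$
n^4e^{-C(\log n)^{2/3}}\le\tau_{\max}(n)\le n^4e^{-c(\log n)^{2/3}} .
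$$
\end{theorem}

Thus the decoupling criterion alone cannot guarantee a cost $O(n^{4-\delta})$ for any $\delta>0$, in pulses or in time. The lower bound of Theorem~\ref{thm:main} also holds for the worst-case decoupling length. For that quantity we determine the exponent four, but not the correction to it.

\begin{remark}
The theorems also describe a single orbitope of~\cite{BPT}. Take an $n$-level bath and the exchange interaction $H_{int}=\sum_a s_a\otimes s_a$, where $(s_a)$ is an orthonormal basis of $\fsu(n)$. The map $\Phi\mapsto(\Phi\otimes\Id)H_{int}$ is injective. So this one known interaction needs $L(G)$ pulses to be averaged out, and the ray from $H_{int}$ through the group average $0$ leaves its orbitope at $-H_{int}/\tau(G)$.
\end{remark}

\begin{remark}
The derivative of $\prod_ie^{-it_i\Ad_{g_i}H}$ at $H=0$ is $-i\Phi$. The lower bounds therefore apply to higher-order pulse sequences as well. Ancillas, measurements, and the use of a known drift as an additional control lie outside the model.
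\end{remark}

Section~\ref{sec:orbitope} expresses $\tau(G)$ through nonnegative functions on $G$. Section~\ref{sec:squares} collects the representation theory, and Section~\ref{sec:applications} proves the three theorems. Two estimates for moments of characters are proved in the appendix.

\section{Pulse sequences and the universal orbitope}\label{sec:orbitope}

Let $G$ be an irreducible pulse group. Its center consists of scalars of determinant one, so $G$ is semisimple. We pass to its universal cover when convenient. Let $W_\mu$ be the irreducible representation of highest weight $\mu$, with dimension $d_\mu$ and character $\chi_\mu$. Let $S(\mu)$ be the set of highest weights in $W_\mu\otimes W_\mu^*$. Write $\C^n=W_\lambda$ and $S=S(\lambda)$, so that $\sum_{\mu\in S}d_\mu\le n^2$. Integrals and $L^p$ norms refer to Haar probability measures.

The maps~\eqref{eq:Phi} with $\sum t_i=1$ form the \emph{universal orbitope} $\mathcal O=\conv\{\Ad_g:g\in G\}$. It contains $\int\Ad_g\,dg=0$. Let $\mathcal F$ be the space of functions $g\mapsto\varphi(\Ad_g)$ with $\varphi$ real and affine. Equivalently, $\mathcal F$ consists of the real-valued combinations of matrix coefficients of the $W_\mu$, $\mu\in S$.

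The first lemma is a form of the linear programming method of Delsarte, Goethals and Seidel~\cite{DGS}. See~\cite{RS} for its use on unitary groups.

\begin{lemma}\label{lem:dual}
Put $M(G)=\tau(G)+1$. Then
\begin{equation}\label{eq:dual}
M(G)=\sup\Big\{f(I):f\in\mathcal F,\ f\ge0,\ \int f=1\Big\},
\qquad M(G)\le L(G)\le\sum_{\mu\in S}d_\mu^2 .
\end{equation}
Both $M$ and $L$ are submultiplicative for a product $G_1\times G_2$ acting on $\C^{n_1}\otimes\C^{n_2}$.
\end{lemma}

\begin{proof}
If $f(g)=\varphi(\Ad_g)$, then $\varphi(0)=\int f$. Hence for $s>0$,
$$
s\,\varphi(-\Id/s)=(s+1)\int f-f(I).
$$
A point lies in $\mathcal O$ exactly when every affine function that is nonnegative on $\mathcal O$ is nonnegative at that point. This gives the formula for $M(G)$.

The span of $\mathcal O$ has dimension $\sum_{\mu\in S\setminus\{0\}}d_\mu^2$, so Carath\'eodory's theorem gives the upper bound on $L(G)$. Suppose that $\Phi=0$ and $\sum t_i=1$. Multiplying by $\Ad_{g_j}^{-1}$ and moving the $j$th term to the other side gives $\tau(G)\le(1-t_j)/t_j$. Some $t_j$ is at least $1/L$, so $M(G)\le L(G)$.

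Conversely, an optimal reversal gives a normalized decoupling sequence with weight $1/M(G)$ at the identity. A normalized decoupling sequence acts on all matrices as $X\mapsto\Tr(X)I/n$. The tensor product of two such sequences is therefore again one. Lengths and weights multiply, which proves the last claim.
\end{proof}

Positivity gives a second upper bound.

\begin{lemma}\label{lem:L4}
We have $M(G)\le n^2\big\|\sum_{\mu\in S}\chi_\mu\big\|_4^2\le n^2\big(\int|\chi_\lambda|^8\big)^{1/2}$.
\end{lemma}

\begin{proof}
Averaging over conjugation, we may take $f=\sum_{\mu\in S}c_\mu\chi_\mu$ in~\eqref{eq:dual}. Since $|c_\mu|\le\|f\|_2$, we have $f(I)\le n^2\|f\|_2$. The integral of a product of characters is nonnegative. Expanding fourth powers thus gives
$$
\|f\|_4\le\|f\|_2\Big\|\sum_{\mu\in S}\chi_\mu\Big\|_4,\qquad
\Big\|\sum_{\mu\in S}\chi_\mu\Big\|_4^4\le\int|\chi_\lambda|^8 .
$$
H\"older's inequality gives $\|f\|_2^3\le\|f\|_1\|f\|_4^2=\|f\|_4^2$. Therefore $\|f\|_2\le\|\sum_{\mu\in S}\chi_\mu\|_4^2$.
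\end{proof}

\section{Tensor squares}\label{sec:squares}

In this section $G$ is simple of rank $r$, with Weyl group $\cW$ and $P\le2r^2$ positive roots. The \emph{labels} of $\mu=\sum a_i\omega_i$ are the integers $a_i$. We use three known facts.
\begin{enumerate}
\item[(F1)] For $w\in\cW$, the dominant conjugate of $\mu-w\mu$ lies in $S(\mu)$. This is a case of the Parthasarathy--Ranga Rao--Varadarajan conjecture, proved by Kumar~\cite{Ku} and Mathieu~\cite{Ma}.
\item[(F2)] $S(\mu)+S(\mu')\subset S(\mu+\mu')$. This is the semigroup property of tensor products; see~\cite{Ku2}. Since $0\in S(\mu')$, the set $S(\mu)$ grows with the labels of $\mu$.
\item[(F3)] By Weyl's formula, $d_\mu=\prod_{\alpha>0}\langle\mu+\rho,\alpha^\vee\rangle/\langle\rho,\alpha^\vee\rangle$. The factor of $\alpha$ is a weighted mean of the numbers $1+a_i$ over the support of $\alpha$ in the Dynkin diagram.
\end{enumerate}

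The examples rest on a small representation whose tensor square has no gaps. The starting point is that the square of the symplectic representation $W_{k\omega_r}$ contains every $W_{2\mu}$ with $\mu_1\le k$; see Okada~\cite{Ok}. Adding $2\rho$ fills in the missing weights without changing the order of the dimension in $k$. Write $|\nu|$ for the sum of the coordinates of $\nu$.

\begin{lemma}\label{lem:full}
For $Sp(r)$, the set $S(k\omega_r+2\rho)$ contains every dominant weight $\nu$ with $\nu_1\le2k$ and $|\nu|$ even.
\end{lemma}

\begin{proof}
Write $\nu=2\sum b_i\omega_i+\sum_{i\in J}\omega_i$ with integers $b_i\ge0$ and $J\subset\{1,\dots,r\}$. Then $\sum b_i\le k$. The Weyl group consists of the signed permutations, so (F1) gives $2\omega_i\in S(\omega_r)$. By (F2), $2\sum b_i\omega_i\in S(k\omega_r)$.

Since $|\nu|$ is even, $J$ has an even number of odd elements. Adjoin $0$ to $J$ if necessary, with $\omega_0=0$, so that it also has an even number of even elements. Pair consecutive elements within each parity class. For a pair $a<b$ with midpoint $i$,
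$$
\omega_a+\omega_b=\omega_i+(e_1+\dots+e_a+e_{i+1}+\dots+e_b).
$$
The bracket has $i$ terms, so it equals $-w\omega_i$ for some $w\in\cW$. Thus $\omega_a+\omega_b\in S(\omega_i)$. Each midpoint occurs at most once in each parity class, so $\sum_{i\in J}\omega_i\in S(2\rho)$. One more use of (F2) finishes the proof.
\end{proof}

In the other direction, a single constituent cannot fill most of a tensor square when $n$ is large relative to the rank.

\begin{lemma}\label{lem:largest}
Every $\mu\in S(\lambda)$ satisfies $d_\mu\le e^2(2r^3)^r\,n^{2-1/(16r)}$, where $n=d_\lambda$.
\end{lemma}

\begin{proof}
Let $h_i\ge1$ be the dimension of the span of $S(\omega_i)$, and let $h(\alpha)$ be the minimum of $h_i$ over the support of $\alpha$. We claim that
\begin{equation}\label{eq:depth}
\#\{\alpha>0:h(\alpha)\le s\}\le16rs\qquad(s=1,2,\dots).
\end{equation}
For exceptional groups this holds because $P\le15r$. In type $A$, (F1) gives $(1^j,0,\dots,0,(-1)^j)\in S(\omega_i)$ for $j\le\min(i,r+1-i)$. So $h_i\ge\min(i,r+1-i)$, and the count is at most $2rs$. In types $B,C,D$, changing $2j<i$ signs puts a positive multiple of $e_1+\dots+e_{2j}$ in $S(\omega_i)$. So $h_i\ge\max(1,\lfloor(i-1)/2\rfloor)\ge i/4$. A root counted in~\eqref{eq:depth} then involves some $e_a$ with $a\le4s$, and there are at most $8rs$ such roots.

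Let $a_i$ be the labels of $\lambda$. For $1\le s\le\max_ih_i$, let $A_s=\max\{a_i:h_i\ge s\}$, attained at the node $i_s$. The sequence $A_s$ is nonincreasing, and the factor of $\alpha$ in (F3) is at most $1+A_{h(\alpha)}$. Hence~\eqref{eq:depth} gives
$$
n\le\prod_s(1+A_s)^{16r}.
$$
Since $h_{i_s}\ge s$, we can successively choose linearly independent weights $\beta_s\in S(\omega_{i_s})$.

Put $b_s=\lfloor A_s/(rP)\rfloor$ and $\lambda'=\sum b_s\omega_{i_s}$. The labels of $\lambda'$ are at most $a_i/P$, so $d_{\lambda+\lambda'}\le(1+1/P)^Pn\le en$. By (F2), $S(\lambda+\lambda')$ contains the distinct weights $\mu+\sum c_s\beta_s$ for all integers $0\le c_s\le b_s$. Each has dimension at least $d_\mu$. Therefore
$$
e^2n^2\ge d_\mu\prod_s(1+b_s)\ge d_\mu\prod_s\frac{1+A_s}{rP}\ge d_\mu\,(2r^3)^{-r}n^{1/(16r)} .\qedhere
$$
\end{proof}

We also need a crude count of representations that is explicit in the rank. For the precise growth exponent see Larsen and Lubotzky~\cite{LL}.

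\begin{lemma}\label{lem:count}
The labels of $\mu$ satisfy $\prod(1+a_i)\le r^rd_\mu^{2/(r+1)}$. At most $(2r^2)^rX^{4/(r+1)}$ irreducible representations have dimension at most $X$.
\end{lemma}

\begin{proof}
For nodes $i\le j$, the sum of the simple coroots along the path from $i$ to $j$ is a coroot. Its factor in (F3) is at least $\sqrt{(1+a_i)(1+a_j)}/r$. All other factors are at least one, and multiplying gives the first claim. The number of label vectors with $\prod(1+a_i)\le Y$ is at most $\sum_aY^2\prod_i(1+a_i)^{-2}\le2^rY^2$, which gives the second.
\end{proof}

The last two lemmas cover large rank.

\begin{lemma}\label{lem:middle}
For every $\varepsilon\in(0,1]$ there are $c_1,\eta_0,r_0>0$ with the following property. If $G$ is classical of rank $r\ge r_0$ and $\varepsilon r^2\le\log d_\mu\le\eta_0r^3$, then $\|\chi_\mu\|_4^2\le d_\mu e^{-c_1r^2}$.
\end{lemma}

\begin{lemma}\label{lem:small}
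There are absolute constants $\varepsilon\in(0,1]$ and $n_0$ with the following property. If $G$ is classical of rank $r$, $n=d_\lambda\ge n_0$ and $\log n\le\varepsilon r^2$, then $\int|\chi_\lambda|^8\le n^2$.
\end{lemma}

Related bounds of the form $|\chi(g)|\le\chi(1)^{1-\delta}$ appear in~\cite{AGL,CE}, under assumptions on the spread of the eigenvalues or on the trace of $g$. Lemma~\ref{lem:middle} requires a bound for elements that may be very close to the center. The appendix proves both lemmas directly.

\section{Applications}\label{sec:applications}

\subsection{Symplectic pulse groups}

We prove Theorem~\ref{thm:example}. A semisimple Lie algebra is generated by two elements~\cite{Kur}, so two controls produce $G$. Put $k=2rq$. The coordinates of $\lambda+\rho$ are $k+3i$, $1\le i\le r$. Hence
$$
n=3^{r(r-1)/2}\prod_{1\le i\le j\le r}\Big(3+\frac{4rq}{i+j}\Big).
$$
Each bracket lies between $q$ and $10qr/j$, and $\prod_j(r/j)^j\le\prod_je^{r-j}=e^{r(r-1)/2}$. Since $30e<82$,
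\begin{equation}\label{eq:n}
q^{r(r+1)/2}\le n\le(82q)^{r(r+1)/2}.
\end{equation}

Let $B$ be the set of weights $\mu$ with all labels in $\{q,\dots,2q-1\}$ and with $|\mu|$ even. It has $q^r/2$ elements. Each satisfies $\mu_1\le k$, and $d_\mu\ge q^{r^2}$ by (F3). Characters of $Sp(r)$ are real. Define
$$
Q_0=\sum_{\mu\in B}d_\mu^2\ge Q,\qquad
f=\frac1{Q_0}\Big(\sum_{\mu\in B}d_\mu\chi_\mu\Big)^2=1+\sum_{\nu\ne0}c_\nu\chi_\nu .
$$
Then $f\ge0$, $f(I)=Q_0$, $c_\nu\ge0$, and $\sum_{\nu\ne0}c_\nu d_\nu=Q_0-1$. Every $\nu$ that occurs has $\nu_1\le2k$ and $|\nu|$ even. By Lemma~\ref{lem:full}, $f\in\mathcal F$. Lemma~\ref{lem:dual} now gives $L(G)\ge\tau(G)+1\ge Q$.

For fixed $r$, the set $S$ has $O(q^r)$ elements, each of dimension $O(q^{r^2})$. So $L(G)=O(q^{2r^2+r})$ by~\eqref{eq:dual}. With~\eqref{eq:n}, this gives the exact order $n^{4-2/(r+1)}$.

For the approximate statements, let $\Phi_\nu$ be the restriction of the complexification of $\Phi$ to a copy of $W_\nu$. If $\sum t_i=1$, keeping only the diagonal terms on the left gives
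$$
\frac{Q_0}L\le\sum_{i,j}t_it_jf(g_i^{-1}g_j)
=1+\sum_{\nu\ne0}c_\nu\Tr(\Phi_\nu^\dagger\Phi_\nu)\le1+Q_0\|\Phi\|^2 .
$$
This proves (1). If $\|\Phi+\Id\|\le\varepsilon$, then $\operatorname{Re}\Tr\Phi_\nu\le-(1-\varepsilon)d_\nu$. Hence
$$
0\le\sum_it_if(g_i)\le\sum_it_i-(1-\varepsilon)(Q_0-1),
$$
which proves (2).

\subsection{Pulse groups of a given rank}

We prove Theorem~\ref{thm:rank}. By~\eqref{eq:dual}, $L(G)\le1+(n^2-1)^2<n^4$. For simple $G$, Lemma~\ref{lem:largest} gives
\begin{equation}\label{eq:rank}
M(G)\le L(G)\le n^2\max_{\mu\in S}d_\mu\le e^2(2r^3)^r\,n^{4-1/(16r)} .
\end{equation}
In general, $\C^n$ is a tensor product of irreducible representations of at most $r$ simple factors, each of rank at most $r$. Submultiplicativity finishes the proof.

\subsection{Arbitrary irreducible pulse groups}

We prove Theorem~\ref{thm:main}, starting with the lower bound. For large $n$, take $r=\lfloor(\log n)^{1/3}\rfloor$ and the largest even $q$ with $(82q)^{r(r+1)/2}\le n$. Then $q\ge n^{2/(r(r+1))}/164$, and Theorem~\ref{thm:example} gives
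$$
\tau_{\max}(n)+1\ge\tfrac12\,164^{-(2r^2+r)}\,n^{4-2/(r+1)}\ge n^4e^{-O((\log n)^{2/3})}.
$$
Since $\tau(G)\ge1$ always, enlarging $C$ gives the lower bound for all $n\ge2$.

For the upper bound it suffices to prove $M(G)\le n^4e^{-c(\log n)^{2/3}}$ for $G\subset SU(n)$, because the right side increases on $n\ge2$ when $c\le1$. The function $x^{2/3}$ is subadditive and $M$ is submultiplicative, so we may assume that $G$ is simple. The bound $M(G)\le1+(n^2-1)^2$ covers any bounded range of $n$ after decreasing $c$. So we may also assume that $n$ is large.

Take $\varepsilon$ from Lemma~\ref{lem:small}, and then $c_1,\eta_0,r_0$ from Lemma~\ref{lem:middle}, with $c_1\le\varepsilon$. Put $\eta=\min(\eta_0/2,c_1/64)$. There are three cases.
\begin{enumerate}
\item Suppose $\log n\ge\eta r^3$. Then $(\log n)/r\ge\eta^{1/3}(\log n)^{2/3}$, while $r\log(2r^3)=o((\log n)^{2/3})$. The claim follows from~\eqref{eq:rank}.

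\item Suppose $\varepsilon r^2\le\log n<\eta r^3$. Then $r$ is large, so $G$ is classical. Let $\mu\in S$. If $d_\mu\le n$, then $\|\chi_\mu\|_4^2\le\|\chi_\mu\|_\infty\|\chi_\mu\|_2\le n\le n^2e^{-c_1r^2}$. If $n<d_\mu\le n^2$, Lemma~\ref{lem:middle} gives the same final bound. By Lemmas~\ref{lem:L4} and~\ref{lem:count},
$$
M(G)\le|S|^2n^4e^{-c_1r^2}\le(2r^2)^{2r}e^{16\eta r^2}n^4e^{-c_1r^2}\le n^4e^{-c_1r^2/2}.
$$
This suffices, because $r^2>(\eta^{-1}\log n)^{2/3}$.

\item Otherwise $\log n<\varepsilon r^2$, and $G$ is again classical. Lemmas~\ref{lem:L4} and~\ref{lem:small} give $M(G)\le n^3$.
\end{enumerate}

\appendix
\section{Proofs of Lemmas~\ref{lem:middle} and~\ref{lem:small}}

The standard facts on classical groups used below can be found in~\cite{GW}. We begin with unitary groups. For $z=\operatorname{diag}(z_1,\dots,z_m)\in U(m)$, put $\Delta_A(z)=\prod_{i<j}|z_i-z_j|$.

\begin{lemma}\label{lem:GT}
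For every $\varepsilon>0$ there is $c>0$ such that the following holds for all large $m$. Let $\chi$ be an irreducible character of $U(m)$ of degree $D$, where $\varepsilon m^2\le\log D\le m^3$. If $D\Delta_A(z)\ge e^{-2m^2}$, then $|\chi(z)|\le De^{-cm^2}$.
\end{lemma}

\begin{proof}
\emph{Step 1: summing over alternate rows.} Let $\nu$ be the highest weight. A Gelfand--Tsetlin pattern is a triangular array of interlacing integer rows with top row $\nu$. The character is the sum of $\prod_jz_j^{s_j-s_{j-1}}$ over all patterns, where $s_j$ is the sum of the row of length $j$ and $s_0=0$.

Call the rows of lengths $m,m-2,\dots$ the \emph{skeleton}. Given the skeleton, each of the other $R=\lfloor m^2/4\rfloor$ entries $p$ ranges independently over an interval of $k_p\ge1$ integers. For $p$ in the row of length $j$, put $w_p=z_j/z_{j+1}$ and $\delta_p=|1-w_p|$. Then
\begin{equation}\label{eq:skeleton}
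D=\sum_{\text{skeletons}}\prod_pk_p,\qquad
|\chi(z)|\le\sum_{\text{skeletons}}\prod_p\big|1+w_p+\dots+w_p^{k_p-1}\big| .
\end{equation}
Put $\psi(x)=\log(1+x^2)$. There is an absolute $c_0>0$ such that, for $|w|=1$,
\begin{equation}\label{eq:dirichlet}
|1+w+\dots+w^{k-1}|\le k\,e^{-c_0\psi(x)},\qquad x=(k-1)|1-w| .
\end{equation}
Indeed, for $x\ge3$ the left side is at most $2k/x$. For $x\le3$, write $w=e^{i\theta}$ with $|\theta|\le\pi$. The square of the left side is $k^2-2\sum_{0\le a,b<k}\sin^2((a-b)\theta/2)$. All the angles have modulus at most $3\pi/4$, and the mean of $(a-b)^2$ is $(k^2-1)/6$. So this square is at most $k^2(1-c'x^2)$ for an absolute $c'>0$.

\emph{Step 2: counting skeletons.} Consecutive skeleton rows $a,b$ satisfy $a_i\ge b_i\ge a_{i+2}$. The entries in odd positions therefore form a Gelfand--Tsetlin pattern, and so do those in even positions. Put $x_{ij}=(\nu_i-\nu_j)/(j-i)$ for $i<j$. By Weyl's dimension formula, the number $N$ of skeletons satisfies
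$$
N\le\prod_{j-i\text{ even}}(1+2x_{ij}).
$$
Also $D=D_{\rm ev}D_{\rm odd}$, where the two factors are the products of $1+x_{ij}$ over even and over odd $j-i$.

The numbers $l_i=\nu_i-i$ are distinct integers. Consider the matrix $(1/(l_i-l_j))$ with $i$ odd and $j$ even, with a column of ones appended if $m$ is odd. Its entries have modulus at most one, so Cauchy's determinant formula gives
$$
\prod_{j-i\text{ even}}(l_i-l_j)\Big/\prod_{j-i\text{ odd}}(l_i-l_j)\le m^m.
$$
The inequality $s^{m-s}\le m(s+1)^{m-s-1}$ for odd $s<m$ gives $\prod_{\rm odd}(j-i)\le m^m\prod_{\rm even}(j-i)$. Thus $D_{\rm ev}/D_{\rm odd}\le m^{2m}$.

Define $K$ by $D=K^{2R}$, so that $K\ge e^{2\varepsilon}$ and $D_{\rm ev}\le m^mK^R$. At most $R$ pairs have even difference. Pad the list of their values $u=\log(1+x_{ij})$ with zeros to length $R$. Jensen's inequality for the increasing concave function $\log(2e^u-1)$ gives
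$$
N\le(2Km^{m/R}-1)^R .
$$
Choose $\gamma\in(0,1]$, depending only on $\varepsilon$, such that $K^2/(2K-1)\ge e^{3\gamma}$ for all $K\ge e^{2\varepsilon}$. For large $m$, uniformly in $K$, we have $N\le(e^\gamma(2K-1))^R$. The skeletons with $\prod k_p\le(e^{-2\gamma}K^2/(2K-1))^R$ therefore contribute at most $De^{-\gamma R}$ to~\eqref{eq:skeleton}. Write $\mathbb E_p$ for the mean over the $R$ entries. Every other skeleton satisfies
\begin{equation}\label{eq:typical}
\mathbb E_p\log k_p\ge\max(\gamma,\ \log K-3).
\end{equation}

\emph{Step 3: ordering the eigenvalues.} The character is symmetric in the $z_i$. By~\eqref{eq:skeleton} and~\eqref{eq:dirichlet}, it suffices to find one ordering such that~\eqref{eq:typical} implies
\begin{equation}\label{eq:goal}
\mathbb E_p\,\psi((k_p-1)\delta_p)\ge c(\varepsilon)>0 .
\end{equation}
Put $\delta_*=e^{-65}$, and join $i$ to $j$ when $|z_i-z_j|>\delta_*$. If this graph has minimum degree at least $m/2$, it has a Hamiltonian cycle by Dirac's theorem~\cite{Di}. Order the eigenvalues along it. Then all $\delta_p>\delta_*$. For integers $k\ge1$, $\psi((k-1)\delta_*)$ is at least a positive constant times $\log k$, so~\eqref{eq:goal} follows.

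Otherwise at least $m/2$ eigenvalues lie within $\delta_*$ of one of them. At least a fifth of all pairs are then at distance at most $2\delta_*$. Put
$$
h(\delta)=\log\delta+65\cdot\mathbf 1_{\{\delta\le2\delta_*\}} .
$$
The mean of $\log|z_i-z_j|$ over all pairs is at least
$$
-\frac{2m^2+2R\log K}{\binom m2}\ge-\log K-\frac{4m+\log K}{m-1}\ge-\log K-7,
$$
since $\log K\le m^3/(2R)$ and $m$ is large. So the mean of $h(|z_i-z_j|)$ is at least $6-\log K$. In a uniformly random ordering, each consecutive pair is a uniformly random pair. Some ordering therefore has $\mathbb E_ph(\delta_p)\ge6-\log K$. For this ordering,~\eqref{eq:typical} gives $\mathbb E_p(\log k_p+h(\delta_p))\ge3$.

Finally, there is an absolute $C$ such that, for $k\ge1$, $0<\delta\le2$ and $x=(k-1)\delta$,
$$
\log k+h(\delta)=\log(x+\delta)+65\cdot\mathbf 1_{\{\delta\le2\delta_*\}}\le2+C\psi(x).
$$
Indeed, the middle expression is at most $\log3$ when $x\le\delta_*$. When $x>\delta_*$, it is at most $65+\log(x+2)\le C\psi(x)$. Averaging gives~\eqref{eq:goal}.
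\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:middle}]
Write $\chi=\chi_\mu$ and $d=d_\mu$, and assume $\eta_0\le1$. On the maximal torus $T$, put $\Delta=\prod_{\alpha>0}|1-e^\alpha|$. Weyl's character formula gives $|\chi|\Delta\le|\cW|=r^{O(r)}$. We claim that, for some $c=c(\varepsilon)>0$,
\begin{equation}\label{eq:pointwise}
d\,\Delta(z)\ge e^{-r^2}\quad\Longrightarrow\quad|\chi(z)|\le de^{-cr^2}.
\end{equation}
Given this, $|\chi|^2\Delta\le d\max(e^{-r^2},|\cW|e^{-cr^2})$ everywhere on $T$. The lemma then follows from Weyl's integration formula $\|\chi\|_4^4=|\cW|^{-1}\int_T|\chi|^4\Delta^2$.

In type $A$,~\eqref{eq:pointwise} follows from Lemma~\ref{lem:GT} with $m=r+1$ and $\varepsilon/4$ in place of $\varepsilon$. In types $B,C,D$,
$$
\Delta(z)=\Delta_A(z)\prod_{i<j}|1-z_iz_j|\prod_ib(z_i),
$$
where $b(w)$ is $|1-w|$, $|1-w^2|$ or $1$, respectively. Assume the hypothesis of~\eqref{eq:pointwise}. Inverting a uniformly random even subset of the coordinates exchanges $|z_i-z_j|$ and $|1-z_iz_j|$ with probability one half. Averaging logarithms, we may replace $z$ by a Weyl conjugate with $\Delta_A(z)^2\ge2^{-r}\Delta(z)$. Then
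\begin{equation}\label{eq:DeltaA}
\Delta_A(z)\ge e^{-r^2}d^{-1/2}.
\end{equation}

Restrict $\chi$ to the subgroup $U(r)$. In the spin case we use its double cover, whose irreducible characters have the same moduli as those of $U(r)$. Each multiplicity is a Fourier coefficient of $\chi\prod_{i<j}(z_i-z_j)$. Since $|\chi|^2\le d|\cW|/\Delta$, it is at most
$$
\int_T|\chi|\Delta_A\le\sqrt{d|\cW|}\int_T\Big|\prod_{i<j}\frac{z_i-z_j}{1-z_iz_j}\Big|^{1/2}\prod_ib(z_i)^{-1/2}\,dz .
$$
By Schur's identity~\cite{St}, the product inside the modulus is the Pfaffian of the matrix $((z_i-z_j)/(1-z_iz_j))$. For odd $r$, adjoin $z_{r+1}=0$. Expand the Pfaffian into at most $r^r$ matchings and use subadditivity of the square root. Each resulting integral factors over the pairs of the matching. The factors are bounded by an absolute constant, since their worst singularity has the integrable form $|xy(x+y)|^{-1/2}$ in two real variables. Every multiplicity is therefore at most $r^{O(r)}\sqrt d$.

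A constituent is determined by its restriction to $SU(r)$ and by the coordinate sum of its highest weight. That sum is a half-integer of modulus at most $r^2$ times the largest label of $\mu$. By the two parts of Lemma~\ref{lem:count}, there are at most $r^{O(r)}d^{O(1/r)}$ distinct constituents. Those of degree $D\le\sqrt d\,e^{-\varepsilon r^2/4}$ thus have total dimension at most
$$
r^{O(r)}e^{O(\eta_0r^2)}\,d\,e^{-\varepsilon r^2/4}\le d\,e^{-\varepsilon r^2/8},
$$
provided $\eta_0$ is small and $r$ is large. Every other constituent satisfies $\varepsilon r^2/4\le\log D\le r^3$, and $D\Delta_A(z)\ge e^{-2r^2}$ by~\eqref{eq:DeltaA}. Applying Lemma~\ref{lem:GT} to these constituents and summing proves~\eqref{eq:pointwise}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:small}]
Here $C$ denotes absolute constants. Let $E$ be the defining representation, of dimension $m\le2r+1$, and let $\mathbb S_\pi$ be the Schur functor of a partition $\pi$.

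\emph{Step 1: partitions.} In type $A$, extend $W_\lambda$ to $U(m)$ with $\lambda_{\lceil m/2\rceil}=0$. The positive and negative coordinates of $\lambda$ give partitions $\pi^+,\pi^-$ with at most $m/2$ rows each, and $W_\lambda\subset\mathbb S_{\pi^+}E\otimes\mathbb S_{\pi^-}E^*$. In the other types we may assume $\lambda_r\ge0$, using the diagram automorphism in type $D$. Put $\pi_i=\lfloor\lambda_i\rfloor$. Then $W_\lambda\subset\mathbb S_\pi E$, except in the spin case. There $W_\lambda\subset\Sigma\otimes\mathbb S_\pi E$ for a spin or half-spin representation $\Sigma$, with $\Sigma\otimes\Sigma^*\subset\bigoplus_{j=0}^m\Lambda^jE$ and $n\ge2^{r-1}$.

Each of these partitions $\pi$ satisfies
\begin{equation}\label{eq:rows}
\sum_ir\log(1+\pi_i/r)\le C\log n .
\end{equation}
In type $A$, use the roots $e_i-e_j$ with $i\le m/2<j$, whose factors in (F3) are at least $1+\pi^+_i/m$, as in~\cite[Lemma~2.6]{AGL}. Dualize to treat $\pi^-$. In the other types, use the roots $e_i+e_j$, whose factors are at least $\sqrt{(1+\pi_i/2r)(1+\pi_j/2r)}$.

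Let $\ell$ be the side of the largest square contained in one of the partitions, or $\ell=1$ if they are empty. By~\eqref{eq:rows}, $\ell^2\le C\log n\le C\varepsilon r^2$. For small $\varepsilon$ we claim the stronger bound
\begin{equation}\label{eq:durfee}
\ell^2\log(r/\ell)\le C\log n .
\end{equation}
If the partitions are empty, we are in the spin case and this is clear. Otherwise let $\pi$ contain the square, dualizing in type $A$ if necessary so that $\pi=\pi^+$. Put $b=\lceil\sqrt{r\ell}\,\rceil$. If $\pi_b\ge\ell/2$, then~\eqref{eq:rows} gives $b\ell\le C\log n$, which suffices. If $\pi_b<\ell/2$, the roots $e_i-e_j$ with $i\le\ell$ and $b\le j\le r/2$ have factors at least $1+\ell/(2j)$. Then $\log n\ge\frac14\ell^2\log(r/2b)$, which also suffices.

Consequently, both $\ell/r$ and $\ell^2/\log n$ tend to zero as $\varepsilon\to0$, uniformly in $G$ and $\lambda$.

\emph{Step 2: counting invariants.} By Pieri's rules, with $\pi'$ the conjugate partition,
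$$
\mathbb S_\pi E\subset\bigotimes_{i\le\ell}\operatorname{Sym}^{\pi_i}E\otimes\bigotimes_{j\le\ell}\Lambda^{\max(\pi'_j-\ell,0)}E .
$$
Let $X$ be this product. In type $A$, let $X$ be the product of the two corresponding spaces for $E$ and $E^*$. Put $Y=X\otimes X^*$, with an extra factor $\bigoplus_j\Lambda^jE$ in the spin case. Then $W_\lambda\otimes W_\lambda^*\subset Y$, so $\int|\chi_\lambda|^8$ is at most the dimension of the invariants in $Y^{\otimes4}$.

We may count these invariants for $U(m)$, $Sp(r)$ or $O(m)$. The last replacement costs at most a factor two, because $\chi_Y$ is real and $\int_{SO(m)}\chi_Y^4\le2\int_{O(m)}\chi_Y^4$.

The space $Y^{\otimes4}$ is a tensor product of at most $v=36\ell$ symmetric and exterior powers. In the spin case it is a sum of $(m+1)^4$ such products. In each product the degrees $x_a$ satisfy
$$
\sum_ar\log(1+x_a/r)\le C\log n .
$$
For the rows this is~\eqref{eq:rows}. For the columns, use $\sum_{j\le\ell}\pi_j'=\sum_i\min(\pi_i,\ell)$ and~\eqref{eq:rows}. For the spin factors, use $n\ge2^{r-1}$.

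By the first fundamental theorem of invariant theory~\cite{GW}, the invariant tensors of these three groups are spanned by complete pairings of the indices. A pairing defines a multigraph whose vertices are the symmetric and exterior powers. Pairings with the same multigraph project to the same invariant up to sign. The number of multigraphs is at most
$$
Z=\prod_a\binom{x_a+v}{v}\le\prod_a\big(e(1+x_a/v)\big)^v .
$$
Let $v/r\le\kappa\le1$. Since $y\log(1+\kappa x/y)$ is nondecreasing in $y$,
$$
v\log(1+x/v)\le v\log(1/\kappa)+v\log(1+\kappa x/v)\le v\log(1/\kappa)+\kappa r\log(1+x/r).
$$
Thus $\log Z\le v^2\log(e/\kappa)+C\kappa\log n$. First fix $\kappa$ with $C\kappa\le1/2$. By Step~1, we can then choose $\varepsilon$ so small that $v\le\kappa r$ and $v^2\log(e/\kappa)\le\frac12\log n$. This gives $Z\le n$.

The remaining factor is at most $2$, or $2(m+1)^4$ in the spin case, where $n\ge2^{r-1}$. It is at most $n$ for large $n$. Hence $\int|\chi_\lambda|^8\le n^2$.
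\end{proof}

\begin{thebibliography}{WRJB02}
\bibitem[AGL24]{AGL} N.~Avni, I.~Glazer and M.~Larsen. Fourier and small ball estimates for word maps on unitary groups. arXiv:2402.11108.
\bibitem[BPT26]{BPT} I.~Beschastnyi, L.~Patel and D.~Tinoco. Hamiltonian engineering via pulses: beyond group averaging. arXiv:2609.18911.
\bibitem[CE26]{CE} Character estimates in compact Lie groups and $L^q$-mixing of word measures. Preprint, arXiv:2612.09211.
\bibitem[DGS77]{DGS} P.~Delsarte, J.-M.~Goethals and J.~J.~Seidel. Spherical codes and designs. \emph{Geom. Dedicata} 6 (1977), 363--388.
\bibitem[Dir52]{Di} G.~A.~Dirac. Some theorems on abstract graphs. \emph{Proc. London Math. Soc.} (3) 2 (1952), 69--81.
\bibitem[GP09]{GP} M.~Gr\"af and D.~Potts. Sampling sets and quadrature formulae on the rotation group. \emph{Numer. Funct. Anal. Optim.} 30 (2009), 665--688.
\bibitem[GW09]{GW} R.~Goodman and N.~R.~Wallach. \emph{Symmetry, Representations, and Invariants}. Springer, 2009.
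\bibitem[Kum88]{Ku} S.~Kumar. Proof of the Parthasarathy--Ranga Rao--Varadarajan conjecture. \emph{Invent. Math.} 93 (1988), 117--130.
\bibitem[Kum10]{Ku2} S.~Kumar. Tensor product decomposition. \emph{Proc. International Congress of Mathematicians}, Hyderabad, 2010.
\bibitem[Kur51]{Kur} M.~Kuranishi. On everywhere dense imbedding of free groups in Lie groups. \emph{Nagoya Math. J.} 2 (1951), 63--71.
\bibitem[LL08]{LL} M.~Larsen and A.~Lubotzky. Representation growth of linear groups. \emph{J. Eur. Math. Soc.} 10 (2008), 351--390.
\bibitem[Mat89]{Ma} O.~Mathieu. Construction d'un groupe de Kac--Moody et applications. \emph{Compositio Math.} 69 (1989), 37--60.
\bibitem[Oka98]{Ok} S.~Okada. Applications of minor summation formulas to rectangular-shaped representations of classical groups. \emph{J. Algebra} 205 (1998), 337--367.
\bibitem[RS09]{RS} A.~Roy and A.~J.~Scott. Unitary designs and codes. \emph{Des. Codes Cryptogr.} 53 (2009), 13--31.
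\bibitem[RSM26]{RSM} C.~Read, E.~Serrano-Ens\'astiga and J.~Martin. Dynamical decoupling and quantum error correction with $SU(d)$ symmetries. arXiv:2604.05871.
\bibitem[Ste90]{St} J.~R.~Stembridge. Nonintersecting paths, Pfaffians, and plane partitions. \emph{Adv. Math.} 83 (1990), 96--131.
\bibitem[WRJB02]{WRJB} P.~Wocjan, M.~R\"otteler, D.~Janzing and T.~Beth. Universal simulation of Hamiltonians using a finite set of control operations. \emph{Quantum Inf. Comput.} 2 (2002), 133--150. arXiv:quant-ph/0109063.
\end{thebibliography}

\end{document}
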